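\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{rexample}{Running Example Part}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ok}{\overline{k}}
\newcommand{\lift}[1]{#1^{[\cL]}}
\newcommand{\low}[1]{\operatorname{lower}(#1)}
\numberwithin{equation}{section}

\title{Computing the domain of attraction of stable switching linear systems
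subject to polynomial constraints:\\ a short proof of finite termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an asymptotically stable switching linear system with finitely many
modes, whose state must stay in a compact set given by finitely many polynomial
inequalities $c_i(x)\leq 1$ with $c_i(0)=0$. Athanasopoulos and Jungers showed
that each of three set iterations in the space of the Veronese lifting yields the
maximal admissible invariant set in finitely many steps. We prove their three
theorems by one short argument. The lift of a matrix is multiplicative and tends
to zero with the matrix, so long matrix products impose no constraint on a bounded
part of the lifted space. This lets the classical argument of Gilbert and Tan run
directly, without the joint spectral radius, a transfer of invariant sets between
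the two spaces, or the theory of polytopic constraints. The proof is
self-contained, and it avoids a step of the original proof of the second theorem
that does not hold as written.
\end{abstract}

\section{Introduction}

A constrained system can be started safely exactly at the points of its maximal
admissible invariant set. For an asymptotically stable linear system this set is
also the admissible domain of attraction, and its computation is a basic task of
set-theoretic control \cite{BM}.

The usual method imposes the constraints over longer and longer horizons. Gilbert
and Tan \cite{GT} explained why it stops: a stable linear system eventually sends
a bounded set into any neighbourhood of the origin, and from then on the new
constraints are redundant. The argument has been extended to difference inclusions
\cite[Ch.~5]{BM} and to constrained switching \cite{ASJ}. It needs no convexity,
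see \cite{WJO}. A recent general version, due to Wang and Axehill \cite{WA},
assumes uniform exponential stability and one bounded iterate.

With polynomial constraints, it is hard to recognize that the iteration has
stopped. Athanasopoulos and Jungers \cite{AJ} therefore pass to the Veronese
lifting, in which the dynamics is still linear and the constraints become linear.
Their main result \cite[Theorems~1--3]{AJ} is that the lifted iteration meets a
stopping criterion after finitely many steps and gives the desired set, for three
choices of the initial set. The last two choices allow the criterion to be checked
by linear programming. They involve points that are not lifts of any state, so
termination in the original space does not settle them.

The proof in \cite{AJ} first establishes exponential stability of the lifted
system. It uses the formula of Blondel and Nesterov \cite{BN} for the joint
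spectral radius of a lifted set, the formula for block diagonal sets
\cite{Jungers}, and the equivalence of asymptotic and exponential stability. The
first theorem is then proved by estimating a horizon and verifying stationarity,
invariance and maximality in turn. The second adapts this proof. The third combines
the theory of polytopic constraints \cite[Ch.~5]{BM} with a proposition that
carries invariant sets back to the original space.

In this paper the three theorems are proved at once, under the hypotheses of
\cite{AJ}: finitely many modes, asymptotic stability, and a compact constraint set
defined by inequalities $c_i(x)\leq1$ with $c_i(0)=0$. We lift whole matrix
products and use the continuity of the lifting at the zero matrix, which takes the
place of the spectral theory. This leads to a single identity, \eqref{eq:limit}
below. Its right-hand side does not involve the iteration index, which gives
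termination, and restricting it to lifted states gives the maximal admissible
invariant set. The only outside result used is K\"onig's lemma, and even this is
unnecessary if stability is defined through the joint spectral radius.

The ingredients are classical, and our contribution is to show that they suffice.
The redundancy argument is that of \cite{GT}; for the first theorem taken alone,
our proof is essentially that argument. The gain lies in the two polyhedral
theorems and in the common treatment. The algebraic properties of the lifting are
standard, see \cite{PJ}. The closest later argument that we know is that of Wang,
Jungers and Ong \cite[Lemma~2]{WJO}, who use the decay of the coefficients of
quadratic constraints to prove termination of a different, semidefinite, test. For
a single mode, Burlion, Schieni and Kolmanovsky \cite{BSK} handle polynomial
constraints by applying the theory of \cite{GT} to an augmented linear system.

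Section~\ref{sec:prelim} fixes the setting and proves two elementary facts.
Section~\ref{sec:main} contains the theorem and its proof.
Section~\ref{sec:impl} draws the consequences needed by the algorithms.
Section~\ref{sec:ex} examines the problematic step of \cite{AJ} on an example, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We keep the symbols of \cite{AJ}. In particular $\N=\{0,1,\ldots\}$, and
$x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ is a monomial of degree
$|\alpha|=\alpha_1+\cdots+\alpha_n$. The Euclidean norm and the matrix norm that
it induces are both written $\|\cdot\|$.

\subsection{Setting and problem formulation}

Given $\cA=\{A_1,\ldots,A_M\}\subset\R^{n\times n}$, we study the system
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad t\in\N,
\end{equation}
in which the switching signal $\sigma:\N\to\{1,\ldots,M\}$ is arbitrary. The state
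is required to stay in
\begin{equation}\label{eq:X}
\cX:=\{x\in\R^n: c_i(x)\leq 1,\ i=1,\ldots,p\}.
\end{equation}
The $c_i$ are polynomials whose monomials have degrees in a set
$\cL\subseteq\{1,\ldots,d\}$. They thus have no constant term, exactly as in
\cite[Section~2.4]{AJ}. (An inequality $c(x)\leq1$ with $c(0)<1$ takes this form
when $c$ is replaced by $(c-c(0))/(1-c(0))$.)

\begin{assumption}\label{as:1}
Under arbitrary switching, the origin is asymptotically stable for \eqref{eq:sys}.
In particular, every trajectory tends to zero.
\end{assumption}

\begin{assumption}\label{as:2}
$\cX$ is a compact neighbourhood of the origin.
\end{assumption}

\begin{definition}
A set $\cS\subseteq\cX$ is \emph{admissible invariant} if $A_j\cS\subseteq\cS$ for
every $j$. The \emph{maximal} admissible invariant set $\cM$ is the one that
contains all the others.
\end{definition}

A \emph{product of length $t$} is a matrix $P=A_{j_t}\cdots A_{j_1}$. We write
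$\cA^t$ for the set of these, with $\cA^0=\{I\}$. Then
\begin{equation}\label{eq:M}
\cM=\{x\in\R^n: Px\in\cX\text{ for all products }P\}.
\end{equation}
Indeed, the right-hand side lies in $\cX$ because $I$ is a product, it is invariant
because each $PA_j$ is a product, and it contains every admissible invariant set
$\cS$ because $P\cS\subseteq\cS\subseteq\cX$.

Stability enters only through the next fact. It is immediate from the condition
$\rho(\cA):=\lim_t\max_{P\in\cA^t}\|P\|^{1/t}<1$, which \cite{AJ} quotes as
equivalent to Assumption~\ref{as:1}. So as not to rely on that equivalence, we
include the classical direct proof, cf.\ \cite{DL,Mate}.

\begin{fact}\label{fact:small}
Under Assumption~\ref{as:1}, $\max_{P\in\cA^t}\|P\|\to0$ as $t\to\infty$.
\end{fact}

\begin{proof}
Consider the tree of finite switching sequences all of whose initial segments have
products of norm greater than $1/2$. It has no infinite branch, since along any
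signal the columns of $A_{\sigma(t-1)}\cdots A_{\sigma(0)}$ are trajectories and
tend to zero. A finitely branching tree without an infinite branch is finite
(K\"onig's lemma). So, for some $T\geq1$, every sequence of length $T$ begins with
a segment whose product has norm at most $1/2$. Remove such segments successively
from a sequence of length $t$ until fewer than $T$ terms remain. At least
$\lfloor t/T\rfloor$ segments are removed, so
$\|P\|\leq C\,2^{-\lfloor t/T\rfloor}$ for $P\in\cA^t$, where $C$ is the largest
norm of a product of length less than $T$.
\end{proof}

\subsection{Lifting the system}

\begin{definition}[\cite{PJ,AJ}]
The lift $\lift{x}\in\R^N$ of $x\in\R^n$ is the vector of all monomials $x^\alpha$
with $|\alpha|\in\cL$, each scaled by
$\sqrt{|\alpha|!/(\alpha_1!\cdots\alpha_n!)}$. The lift of any
$A\in\R^{n\times n}$ is the matrix $\lift{A}\in\R^{N\times N}$ such that
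\begin{equation}\label{eq:lift}
\lift{A}\lift{x}=\lift{(Ax)}\qquad\text{for all }x\in\R^n.
\end{equation}
\end{definition}

This matrix is obtained by expanding the monomials of $Ax$. It is unique because
distinct monomials are linearly independent, so it is the block diagonal matrix
used in \cite{AJ}. The lifted system is $y(t+1)=\lift{A_{\sigma(t)}}y(t)$.

\begin{fact}\label{fact:lift}
{\rm(a)} $\lift{I}=I$ and $\lift{(AB)}=\lift{A}\lift{B}$.\quad
{\rm(b)} $\lift{A}\to0$ as $A\to0$.
\end{fact}

\begin{proof}
Part (a) follows from uniqueness, since
$\lift{A}\lift{B}\lift{x}=\lift{(ABx)}$. For (b), the coefficients of
$(Ax)^\alpha$ are homogeneous polynomials of degree $|\alpha|\geq1$ in the entries
of $A$.
\end{proof}

\subsection{Lifting the constraints}

Write $c_i(x)=g_i^\top\lift{x}$ with $g_i\in\R^N$, and put
\[
\lift{\cX}:=\{y\in\R^N: g_i^\top y\leq1,\ i=1,\ldots,p\},\qquad
\cV:=\{\lift{x}:x\in\R^n\}.
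\]
The polyhedron $\lift{\cX}$ may be unbounded. It is a neighbourhood of the origin,
since its inequalities are strict there. By \eqref{eq:lift}, every lifted matrix
maps $\cV$ into $\cV$. The set $\cV\cap\lift{\cX}=\{\lift{x}:x\in\cX\}$ is bounded
by Assumption~\ref{as:2}.

\begin{rexample}
Let $n=1$, $\cA=\{\frac12,-\frac12\}$, $c_1(x)=x^2$ and $c_2(x)=7x-12x^2$. Then
$\cX=[-1,\frac14]\cup[\frac13,1]$. We have $\cL=\{1,2\}$,
$\lift{x}=(x,x^2)^\top$ and
$\lift{\cX}=\{y\in\R^2:y_2\leq1,\ 7y_1-12y_2\leq1\}$. The products of length
$t\geq1$ are $\pm2^{-t}$, and their lifts are
$\operatorname{diag}(\pm2^{-t},4^{-t})$.
\end{rexample}

\section{Characterization of the maximal admissible invariant set}\label{sec:main}

\begin{definition}[\cite{AJ}]
The lowering and the pre-image of a set $\cS\subseteq\R^N$ are
\[
\low{\cS}:=\{x\in\R^n:\lift{x}\in\cS\},\qquad
\cC(\cS):=\{y\in\R^N:\lift{A_j}y\in\cS,\ j=1,\ldots,M\}.
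\]
\end{definition}

An initial set $\cS_0\subseteq\R^N$ generates the sequence
\begin{equation}\label{eq:iter}
\cS_{k+1}:=\cC(\cS_k)\cap\cS_0,\qquad k\in\N.
\end{equation}

\begin{theorem}\label{thm:main}
Let the System \eqref{eq:sys} and the set \eqref{eq:X} satisfy
Assumptions~\ref{as:1} and~\ref{as:2}, and let $\cB\subset\R^N$ be any bounded set
containing $\cV\cap\lift{\cX}$. Start \eqref{eq:iter} from one of the sets
\begin{itemize}
\item[\rm(i)] $\cS_0=\cV\cap\lift{\cX}$;
\item[\rm(ii)] $\cS_0=\lift{\cX}$;
\item[\rm(iii)] $\cS_0=\cB\cap\lift{\cX}$, provided that the origin is interior to
$\cB$.
\end{itemize}
Then there is an integer $\ok\geq1$ such that, for all $k\geq\ok$,
\[
\cS_k\cap\cB=\cS_{k+1}\cap\cB\qquad\text{and}\qquad\cM=\low{\cS_k}.
\]
\end{theorem}

\begin{proof}
The products of lengths $1,\ldots,k+1$ are the matrices $PA_j$ with $P$ of length
at most $k$. Hence Fact~\ref{fact:lift}(a) and induction give
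\begin{equation}\label{eq:unroll}
\cS_k=\{y\in\R^N:\lift{P}y\in\cS_0\text{ for all products $P$ of length at most }k\}.
\end{equation}

By Facts~\ref{fact:small} and~\ref{fact:lift}(b), the vectors $\lift{P}y$ with
$P\in\cA^t$ and $y$ in the bounded set $\cS_0\cap\cB$ tend to zero uniformly as
$t\to\infty$. In cases (ii) and (iii), $\cS_0$ contains all sufficiently small
vectors. In case (i) it contains all sufficiently small vectors of $\cV$, and
$\lift{P}y\in\cV$. So there is $\ok\geq1$ such that
$\lift{P}(\cS_0\cap\cB)\subseteq\cS_0$ for all products of length greater than
$\ok$. Together with \eqref{eq:unroll}, this shows that for $k\geq\ok$
\begin{equation}\label{eq:limit}
\cS_k\cap\cB=\{y\in\cB:\lift{P}y\in\cS_0\text{ for all products }P\}.
\end{equation}
The right-hand side is independent of $k$, which proves the first claim.

In all three cases $\cV\cap\cS_0=\cV\cap\lift{\cX}\subseteq\cB$, that is,
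\begin{equation}\label{eq:trace}
\lift{x}\in\cS_0\iff x\in\cX,\qquad\text{and then }\lift{x}\in\cB.
\end{equation}
Put $y=\lift{x}$ in \eqref{eq:limit}. By \eqref{eq:trace} the condition $y\in\cB$
can be dropped on both sides, and $\lift{P}y=\lift{(Px)}$ lies in $\cS_0$ exactly
when $Px\in\cX$. Thus $\low{\cS_k}$ is the set $\cM$ of \eqref{eq:M}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorems~1, 2 and~3 of \cite{AJ} as its cases (i),
(ii) and (iii). In cases (i) and (iii) we have $\cS_k\subseteq\cS_0\subseteq\cB$,
so the first claim reads $\cS_k=\cS_{k+1}$, as it does there. In case (i) one takes
$\cB=\cV\cap\lift{\cX}$. The further requirements of \cite{AJ}, that $\cB$ be
compact in case (ii) and a polytope in case (iii), are not needed.
\end{remark}

\begin{remark}
In case (ii) the proof has a simple geometric meaning. The set $\cS_k$ is cut out
by the inequalities $g_i^\top\lift{P}y\leq1$, whose normals are the coefficient
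vectors of the polynomials $c_i(Px)$. These coefficients tend to zero with $P$, so
the hyperplanes recede to infinity and only finitely many of them meet $\cB$. No
iterate has to be bounded: for $\cA=\{\frac12\}$ and the single constraint
$x^2\leq1$, every $\cS_k$ equals $(-\infty,1]$.
\end{remark}

\begin{rexample}
Take case (ii) with $\cB=[-1,1]\times[0,1]$. The products of length $t\geq1$
contribute the inequalities
\[
4^{-t}y_2\leq1,\qquad \pm7\cdot2^{-t}y_1-12\cdot4^{-t}y_2\leq1 .
\]
For $t\geq3$ these hold throughout $\cB$. Hence $\ok=2$ is a valid choice, and
\[
\cM=\low{\cS_2}=[-1,-\tfrac23]\cup[-\tfrac12,\tfrac14]\cup
[\tfrac13,\tfrac12]\cup[\tfrac23,1].
\]
\end{rexample}

\section{Implementation}\label{sec:impl}

If $\cB$ is a polytope, then in cases (ii) and (iii) the sets $\cS_k\cap\cB$ are
polytopes, and they can be compared by linear programming as in
\cite[Section~4]{AJ}. An algorithm halts at the first index at which two
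consecutive sets agree, possibly before $\ok$. The next statement shows that this
is harmless, and recovers the description of $\cM$ given in \cite{AJ}.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $k\in\N$ be any index with
$\cS_k\cap\cB=\cS_{k+1}\cap\cB$. Then
\[
\cM=\low{\cS_k}=\Bigl\{x\in\R^n:\max_{1\leq i\leq p}\ \max_{0\leq t\leq k}\
\max_{P\in\cA^t}c_i(Px)\leq1\Bigr\}.
\]
In particular, $\cM$ is defined by finitely many polynomial inequalities of degree
at most $d$, and it is convex whenever $\cX$ is.
\end{proposition}

\begin{proof}
By \eqref{eq:unroll} and \eqref{eq:trace}, for every $m$ the set
$\cX_m:=\low{\cS_m}=\low{\cS_m\cap\cB}$ consists of those $x$ with $Px\in\cX$ for
all products of length at most $m$. This gives the second equality and
$\cM\subseteq\cX_k\subseteq\cX$. The hypothesis yields $\cX_k=\cX_{k+1}$, so
$A_j\cX_k=A_j\cX_{k+1}\subseteq\cX_k$ for every $j$. Thus $\cX_k$ is admissible
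invariant and equals $\cM$. Finally, $\cX_k$ is an intersection of linear
pre-images of $\cX$, so it inherits convexity.
\end{proof}

\section{Numerical example}\label{sec:ex}

The proof of \cite[Theorem~2]{AJ} asserts that lifted trajectories starting in
$\cB\cap\lift{\cX}$ lie in that same set at all large times. This can fail when
the origin is not interior to $\cB$, a case which that theorem allows.

\begin{example}
The running example of \cite{AJ} has
\[
A_1=\begin{bmatrix}1.0425&0.3416\\-0.5893&0.5839\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&0.65\\0.65&0\end{bmatrix},\qquad
\lift{x}=(x_2^2,\ \sqrt2x_1x_2,\ x_1^2)^\top,
\]
with $g_1=(1,0,1)^\top$, $g_2=(1,6,-4)^\top$, $g_3=(-3,10,2)^\top$ and
$\cB=[0,1]\times[-\sqrt2,\sqrt2]\times[0,1]$. The point $y(0)=(0,\,0.1,\,0)^\top$
belongs to $\cB\cap\lift{\cX}$. Apply mode~1 once and mode~2 from then on. The
first entry of $y(1)$ is $0.1\cdot\sqrt2\cdot(-0.5893)\cdot0.5839<0$. The matrix
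$\lift{A_2}$ exchanges the first and third entries and multiplies the vector by
$0.65^2$. One of these two entries is therefore negative at every time $t\geq1$,
and the trajectory never returns to $\cB$.
\end{example}

The statement of \cite[Theorem~2]{AJ} is unaffected. In case (ii), the proof of
Theorem~\ref{thm:main} only asks trajectories to return to $\lift{\cX}$, which is
always a neighbourhood of the origin.

\section{Conclusions}\label{sec:concl}

For asymptotically stable switching linear systems with a compact constraint set
of the form \eqref{eq:X}, the three characterizations of \cite{AJ} all follow from
the identity \eqref{eq:limit}. Behind it are two facts: long products are small,
and the lifting is multiplicative and sends small matrices to small matrices. The
iterations themselves are those of \cite{AJ}, and we make no claim of a lower
computational cost.

\end{document}
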